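\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Order-Optimal Tracking in Weak Wind for Quadrotor UAVs with Bounded Inner-Loop Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately a quadrotor Unmanned Aerial Vehicle (UAV) can track in weak wind without a fast inner loop. The controller may be nonlinear, dynamic, time-varying, and discontinuous in position and attitude. Its inner-loop gain, which sums the gains from angular velocity to torque, from velocity to thrust, and from each controller state to itself, is at most $\Lambda$ on average. Its guarantees must hold on a set of initial states of positive measure. If the wind acceleration is bounded by $\delta$ and not measured, the worst-case velocity error is at least $3\delta/\Lambda$, and the constant $3$ is sharp as $\delta\to0$. With bounded thrust, torque, and angular velocity, a smooth strictly feasible reference, and small $\delta$, the best position error reachable in finite time has exact order $(\delta/\Lambda)^{4/3}$. Neither measuring the wind nor bounding its first two derivatives improves this order. If the wind and its first three derivatives are small, growing outer gains drive the error to zero. The matching controllers are explicit and local.
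\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{ind} acts on a quadrotor Unmanned Aerial Vehicle (UAV) in three directions, while thrust acts in only one. The remaining two components must be rejected through the attitude. Hierarchical controllers do this with an attitude loop that is much faster than the position loop. Lyapunov analyses of the coupled dynamics \cite{lee,lopez} establish stability without treating the attitude as instantaneous. Ali, Hashim, and Jayasiri \cite{ali} go further. They identify high inner-loop gains as a drawback of time-scale separation, and propose a law with arbitrary positive attitude gains and fractional powers of the position error. They state that it converges in finite time under any bounded wind. This raises a quantitative question: if the inner-loop gain is fixed, how much accuracy can all the other gains provide?

Existing answers concern particular architectures. Feedback gains are traded against a certified error bound in \cite{colombo}. An error floor that does not depend on the switching gain is reported for a cascaded sliding mode controller in \cite{kiran}. For a relative-degree-one adaptive loop, \cite{rodrigues} shows that a larger adaptation gain adds oscillation but no damping, and finds the order of the residual error. Classical limitations that hold across controllers are mostly linear \cite{seron}. We know of no earlier bound on quadrotor accuracy in terms of the inner-loop gain alone that covers general nonlinear feedback.

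\paragraph*{Contributions}
Let $\delta$ bound the wind acceleration and let $\Lambda$ bound the mean inner-loop gain. In the setting of Section~\ref{sec:prob}, we prove the following.
\begin{enumerate}
\item Without wind measurement, the worst-case velocity error is at least $3\delta/\Lambda$. The constant is sharp as $\delta\to0$ (Theorems~\ref{thm:vel} and~\ref{thm:three}). In particular, the exact wind rejection stated in \cite{ali} does not hold (Remark~\ref{rem:ali}).
\item With bounded thrust, torque, and angular velocity, and for small $\delta/\Lambda$ and $\delta\Lambda^2$, the optimal position error has order $(\delta/\Lambda)^{4/3}$ (Theorems~\ref{thm:pos} and~\ref{thm:up}). The lower bound holds even for measured winds with two small derivatives, although these winds admit zero-error flights within the actuator limits.
\item Two derivatives cannot be replaced by three. For winds with three small derivatives, the error can be driven to zero with any $\Lambda>0$ (Theorem~\ref{thm:up}).
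\end{enumerate}

Several tools are borrowed. For linear loops, Theorem~\ref{thm:vel} reduces to the fact that the closed-loop poles sum to the trace, combined with a destabilizing feedback as in the theory of stability radii \cite{hp}. Volume arguments are standard for data-rate bounds \cite{ck,tomar}. Lemma~\ref{lem:interp} is an inequality of Landau--Kolmogorov type \cite{kolm}. The controllers use dynamic extension \cite{mistler}, the Schwarz form \cite{schwarz}, and gains that grow with time, as in \cite{song}.

\paragraph*{Organization}
Section~\ref{sec:pre} fixes notation and proves a volume lemma. Section~\ref{sec:prob} defines the problem. Section~\ref{sec:low} proves the lower bounds, and Section~\ref{sec:syn} constructs controllers that match them. Section~\ref{sec:num} evaluates some examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries and Math Notations}\label{sec:pre}

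The Euclidean norm and its induced matrix norm are written $|\cdot|$. The identity matrix is $\mathbb I$, and $z_I=[0,0,1]^\top$. A unit quaternion $Q\in\mathrm S^3$ determines the rotation $R$ from the body frame to the inertial frame, and $\odot$ is the quaternion product.

Differential equations are understood in the sense of Filippov \cite{filippov}, so solutions need not be unique. A solution is maximal if it cannot be continued. For a locally bounded field, a bounded maximal solution is defined for all $t\ge0$.

\begin{lem}\label{lem:liou}
Let $X(t,x)$ be a Borel, locally bounded vector field on $\mathbb R_+\times\mathbb R^N$. Let $\psi$ be continuous, with $\dv X(t,\cdot)\ge\psi(t,\cdot)$ as distributions for every $t$. From almost every initial state there is a maximal solution that is either unbounded or satisfies
\[
\limsup_{i\to\infty,\ i\in\mathbb N}\ \frac1i\int_0^i\psi(t,x(t))\,dt\le0 .
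\]
\end{lem}
\textbf{Proof}. Mollify $X$ and $\psi$ in $x$ at scale $1/l$ to obtain $X_l$ and $\psi_l$. Let $x_l(t)$ be the solution of $\dot x=X_l$ from $x_0$, and put
\[
S_l(x_0)=\sum_{i\ge1}\frac1{i^2}\exp\Big(-|x_l(i)|+\int_0^i\psi_l(t,x_l)\,dt\Big),
\]
omitting the terms for which $x_l(i)$ is undefined. The map $x_0\mapsto x_l(i)$ is injective. By Liouville's formula, its Jacobian determinant is at least $\exp\int_0^i\psi_l$. Hence $\int S_l\,dx_0\le2\int e^{-|y|}dy$. By Fatou's lemma, for almost every $x_0$ the numbers $S_l(x_0)$ are bounded along a subsequence.

The value $X_l(t,y)$ lies in the closed convex hull of the essential values of $X(t,\cdot)$ within distance $1/l$ of $y$. By the compactness argument for approximate solutions \cite[\S7]{filippov}, a further subsequence of $x_l$ converges to a maximal solution $x$, uniformly on compact subsets of its domain. If $x$ is bounded, passing to the limit in each term of $S_l$ gives $\int_0^i\psi(t,x)\,dt\le2\ln i+\mathrm{const}$. \hfill$\square$

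\section{Problem Formulation}\label{sec:prob}

We use the rigid-body model of \cite{ali}. Let $p=P-P_d$ and $v=\dot p$ be the position and velocity errors. Let $f$ and $d$ be the thrust and the wind force per unit mass, and set $G=gz_I-\ddot P_d$. With the thrust axis $n=Rz_I$, angular velocity $\Omega$, and torque $\Gamma$,
\begin{equation}\label{eq:model}
\begin{aligned}
\dot p&=v, & \dot v&=G(t)-fn+d,\\
\dot Q&=\tfrac12Q\odot[\Omega^\top,0]^\top, & J\dot\Omega&=-\Omega\times J\Omega+\Gamma .
\end{aligned}
\end{equation}
The \emph{limits} are
\begin{equation}\label{eq:lim}
|f|\le\bar f,\qquad|\Gamma|\le\bar\Gamma,\qquad|\Omega|\le\bar\Omega .
\end{equation}
A \emph{nominal flight} is a motion with $d\equiv0$, $p\equiv0$, $f>0$, and yaw rate $\Omega_3\equiv0$.

\begin{assum}\label{ass}
The following hold throughout.
\begin{itemize}
\item[A1.] $J$ is constant, symmetric, and positive definite.
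\item[A2.] $G$ and its first three derivatives are continuous and bounded, and $|G|\ge g_0>0$.
\item[A3.] $\bar f$, $\bar\Gamma$, and $\bar\Omega$ strictly exceed the suprema of $f$, $|\Gamma|$, and $|\Omega|$ over all nominal flights.
\end{itemize}
\end{assum}

Hover and the reference simulated in \cite{ali} satisfy A2. We call $J$, $G$, and the limits the \emph{data}. Units are fixed, and constants in $O(\cdot)$ depend only on the data unless stated otherwise.

Let $\mathcal W_0$ be the class of measurable winds with $|d|\le\delta$. Given $\kappa>0$ and $k\ge1$, let $\mathcal W_k$ consist of those $d\in\mathcal W_0$ for which $d^{(k-1)}$ is Lipschitz and $|d^{(i)}|\le\kappa$ for $1\le i\le k$.

\subsection{Inner-Loop Gain and Accuracy}

Let $\xi$ be a finite-dimensional controller state, possibly absent, and write $x=(p,v,Q,\Omega,\xi)$.

\begin{defn}\label{def:con}
A \emph{controller} consists of Borel, locally bounded laws $f(t,x,d)$, $\Gamma(t,x,d)$, and $\dot\xi=H(t,x,d)$. Uniformly on compact sets, $f$ is Lipschitz in $(v,d)$, $\Gamma$ in $(\Omega,d)$, and $H$ in $(\xi,d)$. It comes with a continuous \emph{inner-loop gain} $\ell(t,x,d)$ such that
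\begin{equation}\label{eq:gain}
\partial_nf-\tr(J^{-1}\partial_\Omega\Gamma)-\tr\partial_\xi H\le\ell
\end{equation}
wherever these derivatives exist. Here $\partial_nf$ is the derivative with respect to $v$ in the direction $n$. The \emph{mean gain} of a solution is $\limsup_{T\to\infty}T^{-1}\int_0^T\ell\,dt$.
\end{defn}

\begin{rem}\label{rem:gain}
Suppose that $\Gamma=-J\operatorname{diag}(k_1,k_2,k_3)\Omega+\Gamma_0$ and $f=k_4n^\top v+f_0$, with $\Gamma_0$ independent of $\Omega$ and $f_0$ independent of $v$. Then $\ell=k_1+k_2+k_3+k_4$, whatever high gains, fractional powers, or relays appear in $\Gamma_0$ and $f_0$. Integrators of the errors add nothing to $\ell$. Dependence on $d$ models an exact wind sensor. An ideal relay in $\Omega$ has infinite inner-loop gain and is excluded.
\end{rem}

\begin{defn}\label{def:des}
A \emph{$\Lambda$-design} for $\mathcal W_k$, where $\Lambda>0$, is a controller with a set $\mathcal X_0$ of initial states $x(0)$ of positive measure. Every maximal solution from $\mathcal X_0$, under every wind in $\mathcal W_k$, must be bounded and have mean gain at most $\Lambda$.

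The design \emph{respects the limits} if $f$ and $\Gamma$ satisfy \eqref{eq:lim} identically and $\Omega$ does so on these solutions. It has \emph{position accuracy} $E$ if, for some $t_0$, they all satisfy $|p(t)|\le E$ for $t\ge t_0$. Velocity accuracy is defined in the same way.
\end{defn}

Let $E_k(\delta,\Lambda)$ be the infimum of the position accuracies of $\Lambda$-designs for $\mathcal W_k$ that respect the limits. A design may depend on $\delta$ and $\kappa$. Clearly $E_3\le E_2\le E_1\le E_0$.

\section{Lower Bounds}\label{sec:low}

The inner-loop gain limits the rate at which the closed loop can contract volume. A wind that pushes along the velocity error expands volume. The bounds follow by comparing the two rates.

\subsection{Velocity error}

\begin{lem}\label{lem:wind}
Fix a controller. Let $D(t,x)$ be continuous, locally Lipschitz in $x$, and independent of $(\Omega,\xi)$. Suppose that $\dv_vD\ge\psi_0$ almost everywhere, with $\psi_0(t,x)$ continuous. Assume either that $D$ is unchanged when multiples of $n$ are added to $v$, or that $f$ does not depend on $d$.

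Then from almost every initial state there is a maximal solution with $d(t)=D(t,x(t))$ that is unbounded or has mean gain at least $\liminf_{t\to\infty}\psi_0(t,x(t))$.
\end{lem}
\textbf{Proof}. Substitute $d=D$ in the closed loop. The $p$ and $Q$ equations contribute no divergence. Neither does $J^{-1}(\Omega\times J\Omega)$, whose $i$th component in principal axes does not contain $\Omega_i$. By the hypotheses on $D$, the substitution changes none of the derivatives in \eqref{eq:gain}. The Lipschitz conditions permit integration by parts in $v$, $\Omega$, and $\xi$ separately. Thus the distributional divergence is at least $\psi=\psi_0-\ell$.

To pass from $\mathrm S^3$ to $\mathbb R^4$, keep the linear $Q$ equation and replace $Q$ by $Q/|Q|$ elsewhere. Multiply the field and $\psi$ by a smooth nonnegative function of $|Q|$ that vanishes near $0$ and equals $1$ for $|Q|\ge1/2$. The field conserves $|Q|$, so the divergence inequality persists, and every sphere with $|Q|>1/2$ carries a copy of the original system. Lemma~\ref{lem:liou} now gives the solution. Since the field is continuous in $d$, locally uniformly in $(t,x)$, this solution also solves the system driven by the signal $d(t)=D(t,x(t))$. \hfill$\square$

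\begin{thm}\label{thm:vel}
Consider a $\Lambda$-design for $\mathcal W_0$, which need not respect the limits, and let $0<\vartheta<1$. From almost every state in $\mathcal X_0$, some continuous wind in $\mathcal W_0$ admits a solution with
\[
\limsup_{t\to\infty}|n\times v|\ge2\vartheta\delta/\Lambda .
\]
If $f$ does not depend on $d$, some such wind admits a solution with
\[
\limsup_{t\to\infty}|v|\ge3\vartheta\delta/\Lambda .
\]
\end{thm}
\textbf{Proof}. Take $\Pi=\mathbb I-nn^\top$ for the first claim and $\Pi=\mathbb I$ for the second. Let $\varrho\in\{2,3\}$ be the rank of $\Pi$. Put $r_0=\vartheta\varrho\delta/\Lambda$, choose $r_0<r<\varrho\delta/\Lambda$, and define
\[
D=\frac{\delta\,\Pi v}{\max\{r,|\Pi v|\}} .
\]
Then $|D|\le\delta$. Its divergence in $v$ equals $\varrho\delta/r$ where $|\Pi v|<r$ and is nonnegative elsewhere. So there is a continuous minorant $\psi_0$ equal to $\varrho\delta/r>\Lambda$ where $|\Pi v|\le r_0$. The solution supplied by Lemma~\ref{lem:wind} is bounded and has mean gain at most $\Lambda$, by Definition~\ref{def:des}. It therefore cannot remain in $\{|\Pi v|\le r_0\}$ from some time on. \hfill$\square$

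\begin{rem}\label{rem:ali}
Consider the law of \cite{ali}, with its boundary layer and with gains that keep the attitude extraction away from its singularity. It satisfies Definition~\ref{def:con}, with $\ell$ bounded near zero error uniformly in time. Suppose that all its errors tended to zero under every wind in $\mathcal W_0$, from a set of positive measure. It would then be a $\Lambda$-design for some finite $\Lambda$, contradicting Theorem~\ref{thm:vel}. No tuning of the sliding exponent or of the gains avoids this.
\end{rem}

\begin{rem}\label{rem:lag}
The hardware may fix $\Lambda$. Let $\xi\in\mathbb R^4$ be the rotor thrusts, with $f$ and $\Gamma$ linear in $\xi$ and $T_m\dot\xi=\xi_c(t,p,v,Q,\Omega)-\xi$. Then $\ell=4/T_m$ for every locally bounded Borel command $\xi_c$, including relays in $\Omega$. Any such command that keeps the solutions bounded from a set of positive measure has worst-case velocity error at least $3\delta T_m/4$.
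\end{rem}

\subsection{Position error}

A persistent velocity error is compatible with a small position error only if the motion is fast, and fast lateral motion requires torque. Taking cross products with $n$ removes the thrust from this argument. Put $b=n\times G$ and
\[
N_\tau=\max\Big\{|\Omega|,\frac{|p|}{\tau^4},\frac{|n\times v|}{\tau^3},\frac{|v|}{\tau^2},\frac{|b|}{\tau^2},\frac{|\dot b|}{\tau}\Big\}.
\]
Since $\dot n=R(\Omega\times z_I)$, this is a continuous function of $(t,x)$.

\begin{lem}\label{lem:interp}
There is $K\ge1$, depending only on the data, with the following property. Let $0<\tau\le1$. If a solution satisfies \eqref{eq:lim}, $|d|\le\tau^2$, and $|p|\le\tau^4$ on $[t,t+1]$, then $N_\tau\le K$ at time $t$.
\end{lem}
\textbf{Proof}. The limits bound $\dot v$, $\dot n$, $\ddot n$, and $\ddot b$. The identity $p(t+\tau^2)=p(t)+\tau^2v(t)+O(\tau^4)$ gives $v=O(\tau^2)$. For $y=n\times p$ and $w=n\times v-\dot n\times p$, the model gives
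\begin{equation}\label{eq:yw}
\dot y=w+2\dot n\times p,\qquad\dot w=b+n\times d-\ddot n\times p .
\end{equation}
Hence, for $0\le s\le\tau$, the cubic
\begin{equation}\label{eq:cubic}
Y(s)=y(t)+sw(t)+\tfrac12s^2b(t)+\tfrac16s^3\dot b(t)
\end{equation}
differs from $y(t+s)$ by $O(\tau^4)$. So $s\mapsto Y(\tau s)$ is $O(\tau^4)$ on $[0,1]$. All norms on cubics are equivalent, and therefore $w=O(\tau^3)$, $b=O(\tau^2)$, and $\dot b=O(\tau)$. Finally, $n\times v=w+O(\tau^4)$. \hfill$\square$

\begin{thm}\label{thm:pos}
There are $c>0$, depending only on the data, and $\varepsilon_0>0$, depending also on $\kappa$, such that
\[
E_2(\delta,\Lambda)\ge c\,(\delta/\Lambda)^{4/3}
\]
whenever $\max\{\delta/\Lambda,\ \delta\Lambda^2\}\le\varepsilon_0$.
\end{thm}
\textbf{Proof}. Put $h=(\delta/\Lambda)^{1/3}$ and $\theta=\Lambda h$. Then $h,\theta\le\varepsilon_0^{1/3}$ and
\[
\delta=\Lambda h^3=\theta h^2 .
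\]
Let $\tau=\sigma h$, where $\sigma\in(0,1)$ depends only on the data and is fixed in Step 2. We take $\varepsilon_0$ so small that $h\le1$ and $\theta\le\min\{\sigma^2,\kappa\}$. In particular, $\delta\le\tau^2$ and $\Lambda\tau\le1$.

Suppose that a $\Lambda$-design for $\mathcal W_2$ respects the limits and has position accuracy $\tau^4$ from time $t_0$. By Lemma~\ref{lem:interp}, all its solutions satisfy
\begin{equation}\label{eq:apriori}
N_\tau\le K\qquad\text{for }t\ge t_0 .
\end{equation}

\emph{Step 1: the wind.} Let $n_d=G/|G|$ and $\varpi=n_d\times\dot n_d$, so that $\dot n_d=\varpi\times n_d$. Let $\chi$ be a translate of a fixed smooth ramp, equal to $0$ for $t\le t_0$ and to $1$ for $t\ge t_0+1$. Define
\[
\eta=n\times v-(\varpi\times n)\times p,\qquad D=\Lambda\chi\,\eta\times n .
\]
The part of $D$ that contains $v$ is $\Lambda\chi(\mathbb I-nn^\top)v$. Lemma~\ref{lem:wind} therefore applies with $\psi_0=2\Lambda\chi$. It gives a maximal solution from $\mathcal X_0$ that is unbounded or has mean gain at least $2\Lambda$. We obtain a contradiction by showing that this solution is global and that its wind belongs to $\mathcal W_2$.

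\emph{Step 2: derivatives of the wind.} Consider an interval $[t_0,T)$ on which $N_\tau\le2K$. There $\eta=O(\tau^3)$, so $d=O(\Lambda\tau^3)=O(\tau^2)$. Since $f$ and $\Gamma$ are bounded identically, $\dot v$, $\dot n$, and $\ddot n$ are $O(1)$.

Put $e=\dot n-\varpi\times n$ and $\beta=n\times n_d=b/|G|$. Then $\beta=O(\tau^2)$ and $\dot\beta=O(\tau)$. The Jacobi identity gives
\[
e\times n_d=\dot\beta-\varpi\times\beta=O(\tau).
\]
As $e\perp n$, we have $n\times(e\times n_d)=(n^\top n_d)e$. For small $\varepsilon_0$, the bound on $\beta$ gives $|n^\top n_d|\ge1/2$. Hence $e=O(\tau)$, while $\dot e=O(1)$. Now
\[
\dot\eta=b+n\times d+e\times v-\tfrac{d}{dt}(\varpi\times n)\times p=O(\tau^2),
\]
so $\dot d=O(\Lambda\tau^2)=O(\tau)$. Differentiate once more. The terms $\dot b$, $n\times\dot d$, and $e\times\dot v$ are $O(\tau)$. Every other term is a bounded multiple of $d$, $v$, or $p$, by A2. Thus $\ddot\eta=O(\tau)$, and
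\[
|d^{(i)}|\le C_1\Lambda\tau^{3-i},\qquad i=0,1,2,
\]
with $C_1\ge1$ depending only on the data. Fix $\sigma=1/(2C_1)$. Then
\begin{equation}\label{eq:dbound}
|d^{(i)}|\le\tfrac12\delta h^{-i},\qquad i=0,1,2 .
\end{equation}
Note that $\delta/h\le\delta/h^2=\theta\le\kappa$.

\emph{Step 3: continuation.} The wind vanishes up to $t_0$. So the solution reaches $t_0$, and $N_\tau\le K$ there by \eqref{eq:apriori}. Let $[t_0,T)$ be the largest interval on which it exists and $N_\tau<2K$. If $T<\infty$, then $d$ and $\dot d$ have limits at $T$. Continue the wind by
\[
d(T+s)=d(T)+h(1-\exp(-s/h))\,\dot d(T),\qquad s\ge0 .
\]
By \eqref{eq:dbound}, the continued wind lies in $\mathcal W_2$. The motion on $[0,T)$ is thus the beginning of a solution covered by the design. It has a limit at $T$, where $N_\tau\le K$. This contradicts the choice of $T$.

Hence $T=\infty$, and $d\in\mathcal W_2$ by \eqref{eq:dbound}. This is the contradiction announced in Step 1. The theorem follows with $c=\sigma^4$. \hfill$\square$

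For bounded winds, the dependence on the limits can be made explicit.

\begin{cor}\label{cor}
Let $M>0$ bound $|\ddot b|$ on all motions satisfying \eqref{eq:lim}. For fixed $\Lambda$ and all sufficiently small $\delta$,
\[
E_0(\delta,\Lambda)\ge1.6\,(\delta/\Lambda)^{4/3}M^{-1/3}.
\]
\end{cor}
\textbf{Proof}. Suppose that a design has accuracy $E$ equal to the right-hand side, and put $s=(E/M)^{1/4}$. Every cubic satisfies
\[
48sY'(0)=27\big(Y(s)-Y(-s)\big)-\big(Y(3s)-Y(-3s)\big).
\]
By \eqref{eq:yw}, for large $t$ and $|s'|\le3s$, the cubic \eqref{eq:cubic} obeys $|Y(s')|\le E+Ms'^4/24+o(E)$ as $\delta\to0$. Therefore $48s|w|\le65E+o(E)$. Since $\frac{65}{48}1.6^{3/4}<1.93$, we get $|n\times v|\le1.93\,\delta/\Lambda$ for small $\delta$. This contradicts Theorem~\ref{thm:vel}. \hfill$\square$

\section{Control Synthesis}\label{sec:syn}

We first reduce the vehicle to a chain of integrators while keeping track of the inner-loop gain. We then make the outer gains large without raising it. None of the controllers in this section measures the wind.

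\subsection{Control design for thrust and torque}

Take $\xi=(f,\varphi)$ as the controller state, and define
\[
a=G-fn,\qquad j=\dot G-\varphi n-f\dot n .
\]
Given $\lambda_0>0$ and a virtual control $u(t,p,v,a,j)$, set
\begin{equation}\label{eq:inv}
\begin{aligned}
\Psi&=R^\top(\ddot G-u)-2\varphi\,\Omega\times z_I-f\,\Omega\times(\Omega\times z_I),\\
\dot f&=\varphi,\qquad\dot\varphi=z_I^\top\Psi,\\
\Gamma&=\Omega\times J\Omega+J\big(f^{-1}z_I\times\Psi-\lambda_0\Omega_3z_I\big).
\end{aligned}
\end{equation}
Since $\ddot n=R(\dot\Omega\times z_I+\Omega\times(\Omega\times z_I))$, substitution gives $\dot\Omega_3=-\lambda_0\Omega_3$ and
\begin{equation}\label{eq:chain}
\dot p=v,\qquad\dot v=a+d,\qquad\dot a=j,\qquad\dot j=u .
\end{equation}

Suppose that $f>0$ and
\begin{equation}\label{eq:small}
|a|,\ |j|,\ |u|,\ (1+\lambda_0)|\Omega_3|\le\mu
\end{equation}
for some $\mu\le g_0/2$. Then $f=|G-a|\ge g_0/2$. The quantities $n$, $\varphi$, $\dot n$, and $R\Omega=n\times\dot n+\Omega_3n$ are smooth functions of $(G,\dot G,a,j,\Omega_3)$. Moreover, $R$ is within $O(\mu)$ of a rotation with thrust axis $n_d$, and a nominal flight passes through that rotation. So $f$, $\Omega$, and $\Gamma$ are within $O(\mu)$ of nominal values.

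By A3, we can fix $\mu>0$, depending only on the data, so that \eqref{eq:small} implies \eqref{eq:lim} with a margin. We saturate $f^{-1}$ and the two outputs smoothly outside these ranges. This defines the controller everywhere, and the saturations are inactive near the set \eqref{eq:small}. All initial sets below include the conditions $f(0)>0$ and $(1+\lambda_0)|\Omega_3(0)|<\mu$.

\begin{lem}\label{lem:gain}
Let $u$ be a polynomial in $(p,v,a,j)$ with coefficients continuous in $t$, and let $\partial u/\partial j=-k_j\mathbb I$ for a constant $k_j>0$. A solution that satisfies \eqref{eq:small} for all $t$, with $f(0)>0$, has mean gain $3k_j+\lambda_0$.
\end{lem}
\textbf{Proof}. Take equality in \eqref{eq:gain}. The thrust is a controller state, so $\partial_nf=0$. From $R^\top j=R^\top\dot G-\varphi z_I-f\,\Omega\times z_I$ we get $\partial\dot\varphi/\partial\varphi=-k_j$. The part of $\dot\Omega$ that depends on $\Omega$ is
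\begin{equation}\label{eq:rate}
-\Big(k_j+\frac{2\varphi}f\Big)(\Omega-\Omega_3z_I)-\Omega_3\,z_I\times\Omega-\lambda_0\Omega_3z_I .
\end{equation}
Its middle term has zero divergence. Hence $\ell=3k_j+\lambda_0+4\dot f/f$. The last term has mean zero because $g_0/2\le f\le\bar f$. \hfill$\square$

By \eqref{eq:rate}, the whole matrix $\partial\dot\Omega/\partial\Omega$ has norm at most $k_j+\lambda_0+O(1)$ at every instant. The designs below thus hide no large rate gain in the trace or in the time average.

\begin{rem}
If $d\in\mathcal W_2$ and $\delta,\kappa\le\mu$, then $a=-d$, $j=-\dot d$, $u=-\ddot d$ describes a flight with $p\equiv0$ within the limits. So the limits alone do not force the error in Theorem~\ref{thm:pos}.
\end{rem}

\subsection{Position accuracy analysis}

Set $\lambda=\lambda_0=\Lambda/13$ and
\begin{equation}\label{eq:u}
u=-c_3j-c_2a-c_1v-c_0p,
\end{equation}
where $c_i$ is the coefficient of $s^i$ in
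\begin{equation}\label{eq:poly}
\Delta(s)=(s+\lambda)^4+3\nu^2(s+\lambda)^2+\nu^4 .
\end{equation}
The rate gain $c_3=4\lambda$ does not depend on the frequency $\nu$. By Lemma~\ref{lem:gain}, the mean gain is $\Lambda$ as long as \eqref{eq:small} holds. We use the schedule
\begin{equation}\label{eq:nu}
\nu(t)=\min\{\nu_0e^{\lambda t/9},\nu_*\},\qquad\nu_0=\max\{1,\lambda\}.
\end{equation}

\begin{thm}\label{thm:up}
Consider the controller \eqref{eq:inv}, \eqref{eq:u}--\eqref{eq:nu}, and let $\mathcal L_0=\mu/16$.
\begin{enumerate}
\item[(i)] Let $\max\{\delta/\Lambda,\delta\Lambda^2\}\le\mathcal L_0/156$ and $\nu_*^3=\lambda\mathcal L_0/(12\delta)$. On a nonempty open initial set independent of $\delta$, the controller is a $\Lambda$-design for $\mathcal W_0$ that respects the limits. For $t\ge(9/\lambda)\ln(\nu_*/\nu_0)$,
\[
|p(t)|\le(156\,\delta/\Lambda)^{4/3}\mathcal L_0^{-1/3}.
\]
\item[(ii)] Let $\nu_*=\infty$. There is $\kappa_0>0$, depending on the data and $\Lambda$, such that the following holds for $\delta,\kappa\le\kappa_0$. On a nonempty open initial set, the controller is a $\Lambda$-design for $\mathcal W_3$ that respects the limits, and $|p(t)|\le C_\Lambda e^{-2\lambda t/9}$. In particular, $E_3(\delta,\Lambda)=0$.
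\end{enumerate}
\end{thm}
\textbf{Proof}. In both cases $\nu_*\ge\nu_0$, so $\nu\ge\max\{1,\lambda\}$. Introduce
\begin{align*}
\zeta_1&=p,\qquad\zeta_2=(v+\lambda p)/\nu,\\
\zeta_3&=(a+2\lambda v+\lambda^2p)/\nu^2+\zeta_1,\\
\zeta_4&=(j+3\lambda a+3\lambda^2v+\lambda^3p)/\nu^3+2\zeta_2 .
\end{align*}
Equations \eqref{eq:chain} and \eqref{eq:u} become
\[
\dot\zeta=(\nu S-\lambda\mathbb I)\zeta+(\dot\nu/\nu)S_1\zeta+(\partial\zeta/\partial v)\,d,
\]
where
\begin{align*}
S\zeta&=(\zeta_2,\ \zeta_3-\zeta_1,\ \zeta_4-\zeta_2,\ -\zeta_3),\\
S_1\zeta&=(0,\ -\zeta_2,\ 2\zeta_1-2\zeta_3,\ 4\zeta_2-3\zeta_4).
\end{align*}
The matrix $S$ is skew-symmetric, with $|S|^2=(3+\sqrt5)/2<3$. So $A=\nu S-\lambda\mathbb I$ has norm at most $2\nu$. The vectors $v,a,j,u$ are the first blocks of $A\zeta,\dots,A^4\zeta$. For $\mathcal L=\nu^4|\zeta|$, this gives
\begin{equation}\label{eq:Lb}
|p|\le\nu^{-4}\mathcal L,\qquad|v|,|a|,|j|,|u|\le16\mathcal L .
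\end{equation}
Completing squares yields $\zeta^\top S_1\zeta\le\frac12|\zeta_1|^2+\frac13|\zeta_2|^2\le\frac12|\zeta|^2$. Also $|\partial\zeta/\partial v|\le\sqrt{30}/\nu$ and $0\le\dot\nu/\nu\le\lambda/9$. Therefore, almost everywhere,
\begin{equation}\label{eq:Ldot}
\dot{\mathcal L}\le-\tfrac12\lambda\mathcal L+6\nu^3|d| .
\end{equation}

(i) Take $\mathcal L(0)<\mathcal L_0$. Since $6\nu_*^3\delta=\lambda\mathcal L_0/2$, inequality \eqref{eq:Ldot} keeps $\mathcal L\le\mathcal L_0$. By \eqref{eq:Lb}, the solution is bounded and satisfies \eqref{eq:small}. Once $\nu=\nu_*$, we have $|p|\le\mathcal L_0\nu_*^{-4}$, which is the stated bound.

(ii) Here constants may also depend on $\Lambda$. Take $\mathcal L(0)<\mathcal L_0/2$. We subtract the slow response to the wind. Define
\[
\bar p=\frac{c_2}{c_0}d,\qquad q=\frac{\ddot d+c_3\dot d-c_2\ddot{\bar p}-c_1\dot{\bar p}}{c_0}.
\]
We have $c_0\ge\nu^4$ and $c_1,c_2=O(\nu^2)$. Because $\dot\nu=\lambda\nu/9$, differentiation in time does not raise the degree of a rational function of $\nu$. Hence $\bar p^{(i)}=O(\kappa_0\nu^{-2})$ for $i\le3$, and $q,\dot q=O(\kappa_0\nu^{-4})$. Put
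\[
\hat p=p-\bar p-q,\quad\hat v=v-\dot{\bar p},\quad\hat a=a+d-\ddot{\bar p},\quad\hat\jmath=j+\dot d .
\]
Let $\hat u$ and $\hat{\mathcal L}$ be $u$ and $\mathcal L$ evaluated at these variables. The choice of $\bar p$ and $q$ gives $\hat u=u+\ddot d$, and so
\[
\dot{\hat p}=\hat v-\dot q,\quad\dot{\hat v}=\hat a,\quad\dot{\hat a}=\hat\jmath-\bar p^{(3)},\quad\dot{\hat\jmath}=\hat u .
\]
Since $\partial\zeta/\partial p=O(1)$ and $\partial\zeta/\partial a=O(\nu^{-2})$, both forcing terms contribute $O(\kappa_0\nu^{-4})$ in the $\zeta$ coordinates. The computation leading to \eqref{eq:Ldot} now gives $\frac{d}{dt}\hat{\mathcal L}\le-\frac12\lambda\hat{\mathcal L}+O(\kappa_0)$. Thus $\hat{\mathcal L}\le\mathcal L_0/2+O(\kappa_0)$ for all $t$.

By \eqref{eq:Lb} for the shifted variables, $|v|,|a|,|j|,|u|\le\mu/2+O(\kappa_0)$. This implies \eqref{eq:small} for small $\kappa_0$. Finally, $p=\hat p+\bar p+q=O(\nu^{-2})$. \hfill$\square$

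Theorems~\ref{thm:pos} and~\ref{thm:up} together show that, for small $\delta/\Lambda$ and $\delta\Lambda^2$,
\[
c\,(\delta/\Lambda)^{4/3}\le E_2\le E_1\le E_0\le C\,(\delta/\Lambda)^{4/3},
\]
with $c$ and $C$ depending only on the data.

\begin{rem}
Large outer gains are necessary for the exponent $4/3$. Suppose that the wind is not measured and that the closed-loop field is $L$-Lipschitz in $x$. Compare two winds that vanish until $t_0$ and then equal $\pm\delta z_I$. At time $t_0+s$, the states differ by at most $2\delta se^{Ls}$. The vertical accelerations therefore differ by at least $\delta$ for $s\le1/(3L)$, and one of the two position errors reaches $\delta/(36L^2)$. A design for $\mathcal W_0$ whose gains all stay bounded as $\delta\to0$ thus has an error of order at least $\delta$.
\end{rem}

\subsection{Velocity accuracy analysis}

To reach the constant $3$, almost all of the damping must act on the velocity. We confine the position by a steep potential and leave the attitude oscillation almost undamped.

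\begin{thm}\label{thm:three}
Fix $\Lambda>0$ and $\epsilon>0$. For all sufficiently small $\delta$, there is a $\Lambda$-design for $\mathcal W_0$ that respects the limits, does not measure the wind, and has velocity accuracy $(3+\epsilon)\delta/\Lambda$.
\end{thm}
\textbf{Proof}. First consider \eqref{eq:chain} with $|d|\le1$. For small $\gamma>0$, put $\lambda_0=\gamma$, $\lambda=(\Lambda-7\gamma)/3$, and $r=(1+\gamma)/\lambda$. Fix $\gamma$ so that $r+3\gamma\le(3+\epsilon)/\Lambda$. Let $U=|p|^{2l}$, where the integer $l$ satisfies $l\gamma\ge\lambda$ and $4^l\ge r^2/2$. For a constant $\nu\ge\gamma$, define
\begin{gather*}
e=(j+\gamma a)/\nu^2,\qquad q=v+e,\qquad s=q+\gamma p,\\
F=-\gamma q-\lambda s-\nabla U,\qquad u=\nu^2(F-a)-\gamma j .
\end{gather*}
Here $k_j=\lambda+2\gamma$, so $3k_j+\lambda_0=\Lambda$. We have $\dot q=F+d$, whence
\[
\dot p=s-\gamma p-e,\qquad\dot s=-\lambda s-\nabla U+d-\gamma e .
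\]

Let $W=\frac12|s|^2+U$. The vector $F$ is a polynomial in $(p,s)$ that does not involve $\nu$. On $\{W\le r^2/2\}$, a constant $B$ independent of $\nu$ therefore bounds $|F|$ and $\gamma|s|+|\nabla U|$, and also $|\dot F|$ provided that $|e|\le1$. Since $p^\top\nabla U=2lU$, on this set
\begin{equation}\label{eq:W}
\dot W\le-2\lambda W+\sqrt{2W}+B|e| .
\end{equation}

The variables $\rho_1=a-F$ and $\rho_2=j/\nu$ satisfy $\dot\rho_1=\nu\rho_2-\dot F$ and $\dot\rho_2=-\nu\rho_1-\gamma\rho_2$. Put $Z=|\rho|^2+(\gamma/\nu)\rho_1^\top\rho_2\ge\frac12|\rho|^2$. Then
\begin{equation}\label{eq:Z}
\dot Z=-\gamma Z-\dot F^\top\big(2\rho_1+\tfrac\gamma\nu\rho_2\big)\le-\gamma Z+2|\dot F|\sqrt Z .
\end{equation}

The set $\Sigma=\{W\le r^2/2,\ Z\le(3B/\gamma)^2\}$ is a compact neighborhood of the origin. On it, $e=\rho_2/\nu+\gamma(\rho_1+F)/\nu^2$ tends to zero uniformly as $\nu\to\infty$. Fix $\nu$ so that $|e|\le\min\{1,\gamma,\gamma r/(2B)\}$ on $\Sigma$. By \eqref{eq:W}, $\dot W\le-\gamma r/2$ at points of $\Sigma$ with $W=r^2/2$. By \eqref{eq:Z}, $\dot Z\le-3B^2/\gamma$ at points of $\Sigma$ with $Z=(3B/\gamma)^2$. Thus $\Sigma$ is invariant under every wind. On $\Sigma$ we have $|p|\le2$, and so $|v|=|s-\gamma p-e|\le r+3\gamma$.

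For general $\delta$, replace $u(\cdot)$ by $\delta u(\cdot/\delta)$ and $\Sigma$ by $\delta\Sigma$. This leaves $k_j$ unchanged, and \eqref{eq:small} holds for small $\delta$. Lemma~\ref{lem:gain} completes the proof. \hfill$\square$

\section{Numerical Results}\label{sec:num}

The following values come from closed-form expressions; no simulation is involved. Take $\delta=2\,\mathrm{m/s^2}$. With gains $(k_1,k_2,k_3,k_4)=(20,20,10,4)\,\mathrm s^{-1}$ in Remark~\ref{rem:gain}, no choice of the remaining terms guarantees a velocity error below $0.11\,\mathrm{m/s}$ in unmeasured wind. With a rotor time constant of $40\,\mathrm{ms}$, Remark~\ref{rem:lag} gives a floor of $0.06\,\mathrm{m/s}$.

The linear law \eqref{eq:u} shows where the exponent comes from. For constant $\nu$, its transfer function from $d$ to $p$ is $(s^2+c_3s+c_2)/\Delta(s)$. Let $\nu\gg\lambda$ and apply a sinusoidal wind at the resonant frequency $\nu(\sqrt5-1)/2$. The steady amplitudes are approximately
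\[
|p|=0.95\frac{\delta}{\lambda\nu},\qquad|v|=0.59\frac\delta\lambda,\qquad|u|=0.14\frac{\nu^3\delta}\lambda .
\]
Raising $\nu$ reduces the position error and leaves the velocity error unchanged. The torque limit stops $\nu$ at order $(\lambda/\delta)^{1/3}$.

\section{Conclusion}\label{sec:con}

A quadrotor UAV can be stabilized locally with an arbitrarily small inner-loop gain, but that gain limits its wind rejection. For the controllers of Definition~\ref{def:con} and weak unmeasured wind, the best velocity accuracy is asymptotically $3\delta/\Lambda$. With bounded thrust, torque, and angular velocity, the best position accuracy has order $(\delta/\Lambda)^{4/3}$. The position bound persists for winds with two small derivatives and disappears for winds with three. The constants in the position bounds do not match, and the constructed controllers are local, lightly damped, and not analyzed under noise or delay. Whether one memoryless law with bounded inner-loop gain attains the exponent $4/3$ for all small $\delta$ simultaneously is left open.

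\end{document}
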